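# Non-intrusive model combination from multi-step data: an order barrier and a critical timing jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-intrusive model combination fits a sum of two models using only an existing regression routine for each. Wu, Chamoin and Li left open whether this is possible when snapshots are several steps apart, so that each model acts on states produced by the other. We show that the answer depends on the regularity of the sampling clock. At a fixed lag $\tau$, no non-intrusive procedure can guarantee a forecast error below order $\tau^3$ without exchanging exponentially many messages. This order is attained, and joint training has no such floor. When the lag is randomly jittered, the floor disappears: an algorithm with $O(n\log n)$ regression calls on $n$ samples converges globally. For stationary data it learns the vector field at the minimax rate, up to logarithms. The model classes need not be linear, convex or separated by an angle. For noisy stationary data and classes of logarithmic size $d$, the transition occurs at a jitter of $\sqrt{d/n}$, again up to logarithms. The stationary result requires a lag shorter than a constant times the inverse Lipschitz constant, and we prove that a restriction of this kind is necessary.

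## 1. Introduction

Hybrid models of dynamical systems add a physical component to a learned one. Each component usually comes with its own fitting software, and it is valuable to train the sum without rewriting either. Wu, Chamoin and Li [1] formulated this task as *non-intrusive model combination*. For one-step data and closed linear hypothesis spaces, they showed that alternately fitting residuals converges to the best combined model. Related guarantees exist for nonlinear sets that are nearly orthogonal [2].

Measurements, however, are often many solver steps apart. The two components are then composed with each other, and subtracting one from the data no longer leaves a regression problem for the other. Section 4.5 of [1] identifies this as the main limitation of the method and poses its removal as future work.

There are two established ways to use such data. The first replaces the flow by a discretization or weak formulation through the snapshots [3, 4]. This gives a regression problem, with a bias set by the sampling interval. The second trains through simulated trajectories [5], which is intrusive and nonconvex. Intermediate approaches regress on simulated states [6], use Picard iteration with local convergence guarantees [7], or train inside forward-only simulators [8]. These works do not determine whether separate learners can match joint training.

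We answer this question for bounded Lipschitz model classes, with three results.

1. **An order barrier.** At a fixed lag $\tau$, the best forecast error that a non-intrusive procedure of subexponential cost can guarantee has order $\tau^3$, the local error of a second-order scheme. The lower bound allows each side unlimited computation on its own class.
2. **An algorithm for jittered lags.** If the lag varies at random over a short interval, ordinary least-squares calls learn the dynamics with no discretization bias, from any initial model.
3. **The critical jitter.** With observation noise, the barrier persists for jitter below $\sqrt{d/n}$ and vanishes above it, up to logarithmic factors.

Several ingredients have a history. Random sampling as a remedy for aliasing goes back to Shapiro and Silverman [9], and Duffie and Glynn [10] used random observation times to obtain moment conditions for generators. Schötz and Siebel [11] proved an aliasing bound for identifying a vector field from equispaced data, and observed that their construction fails for incommensurable lags. Our barrier concerns a different task, forecasting at the observed lag, which joint training solves. Communication lower bounds for learning appear in [12], and the weakness of separate oracles for products of classes is discussed in [13]. For one-step additive regression, tractable cooperation between two learners is studied in [14]. Our inner iteration is a form of the Frank–Wolfe method [15].

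Section 2 formulates the problem and gives an example. Section 3 states the barrier, introduces the algorithm and analyses its convergence. Section 4 discusses scope and limitations, and Section 5 concludes. The proofs are in Appendix A.

## 2. Problem formulation

### 2.1. Learning dynamics from multi-step data

Consider
$$\dot x=Ax+F(x),\qquad x\in\mathbb R^K,$$
where $F$ is unknown and $A$ is a known matrix with $\langle Av,v\rangle\le0$ for all $v$. The matrix may be zero, or it may be a stiff diffusion term. Let $\Phi_f^t$ be the flow of $Ax+f(x)$, and write $x_t=\Phi_F^t(x)$.

We observe $n\ge2$ independent copies of $(x,T,y)$, where
$$x\sim\mu,\qquad T\sim\mathrm{Unif}[\tau-\delta,\tau],\qquad y=x_T+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I),$$
and $x,T,\xi$ are independent. We call $\delta\in[0,\tau]$ the *jitter*. The cases $\delta=0$ and $\sigma=0$ are allowed. A forecast $\hat\Phi$ has error
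$$\mathcal E=\big(\mathbb E|\hat\Phi(x,T)-x_T|^2\big)^{1/2},$$
with the expectation over the training data and a fresh pair $(x,T)$.

Let $\mathcal G$ and $\mathcal H$ be classes of vector fields. *Joint training* returns the flow of a minimizer of
$$\sum_{i=1}^n|\Phi_{g+h}^{T_i}(x_i)-y_i|^2,\qquad (g,h)\in\mathcal G\times\mathcal H.\tag{1}$$

The existing routines solve a simpler problem. Given inputs $p_1,\dots,p_J$ and targets $Y_1,\dots,Y_J$, the first returns
$$P_{\mathcal G}(Y)\in\operatorname*{argmin}_{g\in\mathcal G}\|g-Y\|_J^2,\qquad \|g-Y\|_J^2=\frac1J\sum_{j=1}^J|g(p_j)-Y_j|^2,$$
and $P_{\mathcal H}$ does the same for $\mathcal H$. Returned models can be evaluated and simulated.

### 2.2. An example: a hidden interaction

For signs $a,b$, consider the affine fields
$$g_a(s,u_1,u_2)=(1,\ a(2s-\tau),\ 0),\qquad h_b(s,u_1,u_2)=(0,\ 0,\ bu_1).$$
The trajectory of $g_a+h_b$ from the origin has $u_1(t)=at(t-\tau)$. At time $\tau$ it reaches
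$$(\tau,\ 0,\ -ab\tau^3/6).$$
The snapshot reveals the product $ab$ and neither factor.

Now let the signs depend on a further, static coordinate. Each model is then a long list of signs, and the data reveal only the entrywise product of two lists. Neither learner can tell which of its own lists is promising.

At any time $0<t<\tau$, however, the coordinate $u_1$ depends on $a$ alone. This suggests that varying the lag may help.

### 2.3. General problem formulation of non-intrusive combination

For lower bounds we use a generous notion of non-intrusiveness.

**Definition 1.** A *non-intrusive procedure* has two parties, one knowing $\mathcal G$ and the other $\mathcal H$. Both know the data, $A$, $\mu$ and the numerical parameters. They have shared randomness and unlimited computing power. A message is either one bit or one entire model from the sender's class. At the end, one party outputs an arbitrary forecast. The *cost* is the maximal number of messages.

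An algorithm making $k$ calls to $P_{\mathcal G}$ and $P_{\mathcal H}$ has cost $k$, since both parties can compute each query from the data and earlier answers. The same holds if each learner can minimize the full loss (1) with the other component frozen.

**Assumption 1.**

1. The field $F$ and all members of $\mathcal G+\mathcal H$ are bounded by $B$ and are $L$-Lipschitz.
2. The measure $\mu$ is supported in the ball of radius $M$.
3. For some $1\le d\le n$, a subset of $\mathcal G+\mathcal H$ with at most $e^d$ elements approximates every member within $n^{-2}K^{-1/2}$, uniformly on the ball of radius $M+B(\tau+1)$.

Finite classes satisfy the third condition when $|\mathcal G||\mathcal H|\le e^d$. Lipschitz parametrizations with $p$ bounded parameters give $d$ of order $p$, up to logarithms.

An instance is *realizable* if $F\in\mathcal G+\mathcal H$, and *stationary* if $\Phi_F^t$ preserves $\mu$ for all $t$. We write
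$$\mathcal C=\operatorname{conv}\mathcal G+\operatorname{conv}\mathcal H=\operatorname{conv}(\mathcal G+\mathcal H).$$
Positive constants $c,C$ may change from line to line. Unless called absolute, they may depend on $B,L,M,\|A\|,\tau$ and the rate $\theta$ below. They never depend on $n,d,K,\delta$ or $\sigma$.

## 3. Methodology

### 3.1. Non-optimality of non-intrusive learning at a fixed lag

The obstruction of Section 2.2 survives stationarity and a small amount of jitter.

**Theorem 1 (Order barrier).** *There are absolute constants $c,C>0$ with the following property. Let $A=0$ and $C\le d\le n$. For every non-intrusive procedure of cost at most $e^{cd}$, there is a stationary realizable instance satisfying Assumption 1, with $M=CB/L$ and $|\mathcal G||\mathcal H|\le e^d$, on which the following hold.*

1. *If $L\tau\le1$ and $B\delta\le c\sigma\sqrt{d/n}$, then*
$$\mathcal E\ge cBL^2\tau^3-B\delta.$$
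2. *If $L(\tau-\delta)\ge C$, then $\mathcal E\ge cB/L$, whatever the jitter.*

The first part includes noiseless data at a fixed lag. For $\delta=0$ it remains true if each sample is an arbitrarily long trajectory observed at multiples of $\tau$. The proof is in Appendix A.1.

The next result, proved in Appendix A.3, shows that the order is exact and that the floor is caused by non-intrusiveness.

**Proposition 1.** *Let $A=0$, and consider a realizable instance satisfying Assumption 1.*

1. *An algorithm with $4n+2$ regression calls achieves*
$$\mathcal E\le6BL^2\tau^3+C\delta+C\Big(\frac{d\log^2n}{n}+\sigma\sqrt{\frac dn}\Big)^{1/2}.$$
2. *If $|\mathcal G||\mathcal H|\le e^d$, joint training achieves $\mathcal E\le C(\sigma+B\tau)\sqrt{d/n}$ for every lag and jitter, with $C$ absolute.*

### 3.2. The jittered model combination algorithm

We treat two regimes. Each has a weight $\varphi:[0,\infty)\to[0,1]$ and a constant $q<1/2$.

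**Regime I (stationary data, arbitrarily small jitter).** The instance is stationary, $\delta>0$ and $L\tau<\log(3/2)$. Set
$$\varphi(t)=\frac2\delta\min\{t-\tau+\delta,\ \tau-t\}_+,\qquad q=e^{L\tau}-1.$$

**Regime II (arbitrary initial law and horizon).** Here $\mu$ and $\tau$ are arbitrary, and $\delta=\tau$. Set
$$\varphi(t)=e^{-8Lt}(1-t/\tau)_+,\qquad q=1/3.$$

We measure vector fields by
$$\|w\|_\varphi^2=\mathbb E\big[\varphi(T)|w(x_T)|^2\big].$$
In Regime I this equals $\frac12\|w\|_{L^2(\mu)}^2$.

Let $F^k$ be the current model and $\hat x_t=\Phi_{F^k}^t(x)$ its simulated trajectory. We would like to regress the true velocity on the simulated state, that is, to minimize
$$\mathbb E\big[\varphi(T)|f(\hat x_T)-F(x_T)|^2\big].\tag{2}$$
Velocities are not observed. But the lag has a density, so integration by parts in $T$ moves the derivative onto quantities that we can simulate.

For a candidate $f$, put
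$$w=f-F^k,\qquad W(t)=\varphi(t)w(\hat x_t),\qquad \Gamma w=n\big(W(T+\tfrac1n)-W(T)\big)+A^\top W(T).$$
With $\mathbb E_m$ denoting the average over a batch of $m$ samples, define
$$Q_k(f)=\mathbb E_m\Big[\varphi(T)|w(\hat x_T)|^2+2\langle y-\hat x_T,\Gamma w\rangle\Big].\tag{3}$$
We will show that (3) estimates (2) up to an additive constant.

The function $Q_k$ is a convex quadratic in the values of $f$ at $J=2m$ simulated states. With the gradient taken for the inner product of $\|\cdot\|_J$, it satisfies
$$Q(f+v)\le Q(f)+\langle\nabla Q(f),v\rangle_J+2\|v\|_J^2.\tag{4}$$
The two components enter it additively, so the separate learners can be used.

> **Algorithm 1: combination step**
>
> **Require:** inputs $p_1,\dots,p_J$, a convex quadratic $Q$ satisfying (4), and models $\bar g\in\operatorname{conv}\mathcal G$, $\bar h\in\operatorname{conv}\mathcal H$.
>
> For $j=0,\dots,n-1$:
>
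> 1. $\alpha\gets2/(j+2)$ and $\rho\gets-\nabla Q(\bar g+\bar h)/(8\alpha)$.
> 2. $\bar g\gets(1-\alpha)\bar g+\alpha P_{\mathcal G}(\bar g+\rho)$.
> 3. $\bar h\gets(1-\alpha)\bar h+\alpha P_{\mathcal H}(\bar h+\rho)$.
>
> Return $\bar g+\bar h$.

> **Algorithm 2: jittered model combination**
>
> Obtain any $F^0\in\mathcal G+\mathcal H$ by one call to each learner.
>
> For $k=0,1,\dots$:
>
> 1. Take a fresh batch of $m$ samples.
> 2. Simulate $F^k$ from each initial state, up to time $T+1/n$.
> 3. Obtain $F^{k+1}$ by applying Algorithm 1 to $Q_k$, starting from the components of $F^k$.

No model is differentiated, and no adjoint equation is solved.

### 3.3. Convergence analysis

Let $\epsilon_F=\inf_{g\in\mathcal G,\,h\in\mathcal H}\|F-g-h\|_\varphi$ be the error of the best combined model.

**Theorem 2 (Convergence).** *Under Assumption 1, in either regime, fix $\theta\in(2q,1)$. Whenever $km\le n$, Algorithm 2 computes $F^k\in\mathcal C$ with $2kn+2$ regression calls, and*
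$$\big(\mathbb E\|F^k-F\|_\varphi^2\big)^{1/2}\le2B\theta^k+\frac{1+\theta}{1-\theta}\,\epsilon_F+Cr_m,\tag{5}$$
*where*
$$r_m^2=\frac{d\log^2(2m)}{\delta^2m}+\frac\sigma\delta\sqrt{\frac dm}.$$
*The forecast $\Phi_{F^k}^T(x)$ has error at most $C$ times the left side of (5).*

For large $n$, take $k=\lceil\log n/\log(1/\theta)\rceil$ and $m=\lfloor n/k\rfloor$. Then $O(n\log n)$ calls give
$$\mathcal E^2+\mathbb E\|F^k-F\|_\varphi^2\le C\left(\epsilon_F^2+\frac{d\log^3n}{\delta^2n}+\frac\sigma\delta\sqrt{\frac{d\log n}{n}}\right).\tag{6}$$

In Regime I, the contraction rate and the permitted lag depend on neither the jitter nor the stiffness of $A$. These quantities affect only the statistical term. The proof is in Appendix A.2.

For fixed jitter, intrusive methods cannot improve the rate for the vector field beyond logarithms.

**Theorem 3 (Optimality of the rate).** *Let $A=0$, let $\tau,\delta,\sigma$ be arbitrary, and let $1\le d\le n$ be an integer. There are classes satisfying Assumption 1, with $M=CB/L$ and a common invariant measure $\mu$, such that every estimator satisfies*
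$$\sup_{F\in\mathcal G+\mathcal H}\mathbb E\|\hat F-F\|_{L^2(\mu)}^2\ge c\min\Big\{1,\ \frac dn+\sigma\sqrt{\frac dn}\Big\}.$$

The proof is in Appendix A.4.

### 3.4. The critical jitter

Theorem 1, Proposition 1 and (6) together locate the transition.

**Corollary 1 (Critical jitter).** *Fix $A=0$, $\sigma>0$, $L\tau<\log(3/2)$, and $M$ as in Theorem 1. Let $n\to\infty$ with $d/\log n\to\infty$ and $d\log^3n/n\to0$. Fix $p\ge2$. Let $\mathcal E^*$ be the smallest worst-case forecast error of non-intrusive procedures of cost at most $n^p$, over stationary realizable instances satisfying Assumption 1 with $|\mathcal G||\mathcal H|\le e^d$.*

1. *If $\delta\big/\sqrt{d/n}\to0$, then*
$$cBL^2\tau^3\le\liminf\mathcal E^*\le\limsup\mathcal E^*\le6BL^2\tau^3,$$
*with $c$ absolute.*
2. *If $\delta\big/\sqrt{d\log^3n/n}\to\infty$, then $\mathcal E^*\to0$.*

*The error of joint training tends to zero in both cases.*

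Thus a jitter that tends to zero with the sample size can reduce the cost of consistent forecasting from $e^{cd}$ messages to $O(n\log n)$ regression calls.

## 4. Discussion

The uniform law of the lag is a convenience. Suppose the data are stationary and the lag has a known density that is bounded below on some subinterval of $[0,\log(3/2)/L)$. Rejection sampling then reduces the problem to Regime I, keeping a fixed fraction of the data. This covers exponentially distributed lags of any mean.

The output keeps its two components separate. If the classes are convex, it belongs to $\mathcal G+\mathcal H$. Otherwise each component is an average of at most $n$ members of its class, for example a wider network. The lower bounds allow arbitrary outputs.

The results have several limitations.

- The barrier is a worst-case statement over Lipschitz classes. Particular structured classes may be easier.
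- The largest lag at which every small jitter suffices is located only between $\log(3/2)/L$ and $C/L$.
- Without noise, we prove the barrier only at $\delta=0$, so the critical jitter in that case remains open.
- We assume exact initial states, recorded lags and exact simulation.
- The targets passed to the learners can be large, and the algorithm has not been tested numerically.

## 5. Conclusion

We have determined when separate regression routines can learn a combined dynamical model from multi-step data, for the sampling schemes above. At a fixed lag they meet an exact second-order barrier, which joint training does not share. Random timing removes it, and for noisy stationary data the amount required is $\sqrt{d/n}$ up to logarithms. Natural next questions are whether process noise can replace timing jitter, and what remains possible under partial observation.

## Appendix A. Proofs

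### A.1. Proof of Theorem 1

Rescaling space by $L/B$ and time by $L$, we may assume $B=L=1$.

**Lemma 1 (Razborov [16]).** *Two parties hold sets $S,S'\subset\{1,\dots,N\}$ with $|S\cap S'|\le1$. Any protocol with shared randomness that decides whether the sets intersect, with error at most $1/3$, exchanges $\Omega(N)$ bits.*

We build instances from many copies of a small system. A *cell* consists of:

- a compact set $\mathcal M\subset\mathbb R^8$, contained in a ball of absolute radius, with a probability measure $\nu$;
- random parameters $(a,b)$;
- fields $g_a,h_b$ on $\mathcal M$, bounded by $1/8$ and $1/8$-Lipschitz, whose sum generates a $\nu$-preserving flow on $\mathcal M$.

Take $R$ copies $\mathcal M\times\{\mathbf e_z\}\subset\mathbb R^{8+R}$, where the $\mathbf e_z$ are orthonormal. Let $\mu$ be the uniform mixture of the copies of $\nu$. A *key* $\mathbf a$ assigns a parameter to each label $z$. It defines a field $g_{\mathbf a}$, equal to $g_{\mathbf a(z)}$ on copy $z$.

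This field is $\sqrt2/8$-Lipschitz on the union of the copies. Extend its eight nonzero coordinates by McShane's formula, and project the values onto the ball of radius $1/2$. The result is bounded by $1/2$ and is $1/2$-Lipschitz. Define $h_{\mathbf b}$ likewise. Every sum $g_{\mathbf a}+h_{\mathbf b}$ satisfies Assumption 1(1) and preserves $\mu$. Under the *prior*, the pairs $(\mathbf a(z),\mathbf b(z))$ are independent copies of $(a,b)$.

Let $D=(x,T,y)$ be a training observation from one cell. Let $D_0=(x,T,y^\circ)$ be a test observation, where $y^\circ$ is either $x_\tau$ or $x_T$.

**Lemma 2.** *Suppose that:*

1. *$\chi^2(P_{a,D}\,\|\,P_a\otimes P_D)\le\beta$, and the same holds for $b$;*
2. *$D_0$ is independent of $a$, and is also independent of $b$;*
3. *given $(x,T)$, no ball of radius $\Delta$ contains $y^\circ$ with probability greater than $1/2$.*

*Let $N$ exceed an absolute constant, and assume $n\beta\le\log N$. Then, for an absolute $c>0$, every procedure of cost at most $cN/\log N$ satisfies*
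$$\mathbb P\big(|\hat\Phi(x,T)-y^\circ|>\Delta\big)\ge1/4$$
*on some realizable instance built from this cell with $|\mathcal G|,|\mathcal H|\le256N^4$.*

*Proof.* Call a forecast successful if it is within $\Delta$ of $y^\circ$. Suppose that a procedure succeeds with probability at least $3/4$ on all these instances. We use it to decide whether $S$ and $S'$ intersect. We may assume both are nonempty.

Set $R=8(n+1)^2$ and $V=256N^3$. The parties use shared randomness as follows.

- They draw distinct uniform labels $z_0,\dots,z_n$. At these labels they draw independent observations $D_0,D_1,\dots,D_n$ from the marginal laws of $D_0$ and $D$. Call this collection $\mathbf D$. Independent noise is appended in the label coordinates of the training outputs.
- For each $i\le N$, they independently draw $(\mathbf a_i,\mathbf b_i)$ from the posterior given $\mathbf D$.
- They place $\mathbf a_i$ at a uniform position in a list $\mathsf A_i$ of $V$ keys. The other entries are independent draws from the prior marginal. They form $\mathsf B_i$ from $\mathbf b_i$ in the same way.

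The class $\mathcal G$ is given by the keys in $\bigcup_{i\in S}\mathsf A_i$, and $\mathcal H$ by those in $\bigcup_{i\in S'}\mathsf B_i$. The parties run the procedure on $D_1,\dots,D_n$. The party holding the forecast announces whether it succeeds on $D_0$. All lists are shared, so each message takes $O(\log N)$ bits.

We compare this with an *ideal experiment*, in which every list used for an index outside $S\cap S'$ consists entirely of prior draws.

Let $\Lambda(\mathbf a)$ be the density of the posterior marginal of $\mathbf a$ with respect to its prior. It factorizes over the observed labels, and the factor at $z_0$ is one by condition 2. For independent $\mathbf D$ and $\mathbf a$, condition 1 gives
$$\mathbb E\Lambda^2\le(1+\beta)^n\le N.$$
Given $\mathbf D$, the list $\mathsf A_i$ has density $V^{-1}\sum_{j=1}^V\Lambda(\mathbf a^{(j)})$ with respect to a list of prior draws. By Cauchy–Schwarz, the expected total variation distance between the two lists is at most
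$$\tfrac12\sqrt{N/V}=1/(32N).$$
The same bound holds for $\mathsf B_i$.

For an index outside $S\cap S'$, at most one of its two lists is used. Different indices are conditionally independent given $\mathbf D$. Hence the joint laws of the classes and $\mathbf D$ in the two experiments differ by at most $1/32$ in total variation.

If $S\cap S'=\varnothing$, the classes and training data in the ideal experiment are independent of $D_0$. By condition 3, the success probability is at most $1/2$. In the real experiment it is at most $17/32$.

If $S\cap S'=\{i\}$, the ideal experiment can be generated in another order. First draw all keys in the classes from the prior. Then draw the observations from $F=g_{\mathbf a_i}+h_{\mathbf b_i}$, conditioned on their labels being distinct. Independent labels are distinct with probability at least $15/16$. The success probability is therefore at least $3/4-1/16$. In the real experiment it is at least $21/32$.

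A constant number of independent repetitions distinguishes the two cases. By Lemma 1, the cost of the procedure is $\Omega(N/\log N)$. ∎

We apply the lemma with $N=\lfloor e^{d/8}/4\rfloor$. Then $|\mathcal G||\mathcal H|\le(4N)^8\le e^d$. For large $d$ we have $\log N\ge d/9$, and the lower bound on the cost is exponential in $d$.

**Proof of part 1.** We make the example of Section 2.2 stationary by placing the sinusoidal steering mechanism of [17] on a compact manifold.

Let $\mathcal N$ be the Heisenberg nilmanifold, the quotient of $\mathbb R^3$ by
$$(u_1,u_2,u_3)\sim(u_1+i,\ u_2+j,\ u_3+l+iu_2),\qquad i,j,l\in\mathbb Z.$$
The fields $X_1=\partial_1$, $X_2=\partial_2+u_1\partial_3$ and $X_3=\partial_3$ descend to $\mathcal N$ and preserve its volume. Fix a smooth embedding $\iota:\mathcal N\to\mathbb R^6$, which exists by Whitney's theorem.

Let $\epsilon>0$ be a small absolute constant. Put $\omega=2\pi/\tau$ and
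$$\Pi=\tau\lceil1/(\epsilon\tau)\rceil\in[1/\epsilon,2/\epsilon].$$
For independent uniform signs $a,b$, define on $(\mathbb R/\Pi\mathbb Z)\times\mathcal N$
$$g_a=\partial_s+\epsilon a\cos(\omega s)X_1,\qquad h_b=\epsilon b\sin(\omega s)X_2.$$
Their sum preserves the normalized product volume $\nu$. Embed the cell in $\mathbb R^8$ by
$$(s,u)\longmapsto\big(e^{2\pi\mathrm is/\Pi},\ \epsilon\tau\,\iota(u)\big).$$

The field $\partial_s$ becomes a rotation of speed at most $2\pi\epsilon$. The other terms have size $O(\epsilon^2\tau)$. Their Lipschitz constants are $O(\epsilon)$ in the embedded $u$-coordinate and $O(\epsilon^2\tau\omega\Pi)=O(\epsilon)$ in the circle coordinate. So this is a cell for small $\epsilon$, uniformly in $\tau\le1$.

Along a trajectory, $u_1-(\epsilon a/\omega)\sin(\omega s)$ is constant, and $\dot u_3=\epsilon b\sin(\omega s)u_1$. Integrating over one period gives, from every initial state,
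$$\Phi^\tau(s,u)=\Big(s+\tau,\ u_1,\ u_2,\ u_3+ab\,\frac{\epsilon^2\tau^2}{4\pi}\Big).\tag{7}$$

Take $y^\circ=x_\tau$. Condition 2 holds because $ab$ is independent of each factor. Since $\mathcal N$ is compact and $D\iota\,X_3$ never vanishes, the two possible embedded endpoints are at least $c\epsilon^3\tau^3$ apart. Condition 3 therefore holds with $\Delta=c\tau^3$.

If $\delta=0$, condition 1 holds with $\beta=0$. By (7), this remains so when $D$ is a whole trajectory observed at multiples of $\tau$.

If $\delta>0$, the hypothesis forces $\sigma>0$. The trajectories for $(a,b)$ and $(-a,-b)$ meet at time $\tau$, so they are within $2\delta$ at time $T$. Let $p_\pm$ be the densities of $D$ given $a=\pm1$. Then
$$\chi^2(P_{a,D}\,\|\,P_a\otimes P_D)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+\|p_-)\le\frac{2\delta^2}{\sigma^2}.$$
The last step uses convexity of relative entropy, pairing $(1,b)$ with $(-1,-b)$. The same bound holds for $b$. Thus $n\beta\le d/9$ when $\delta\le c\sigma\sqrt{d/n}$.

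By Lemma 2, the root mean square distance from the forecast to $x_\tau$ is at least $\Delta/2$. Since $|x_T-x_\tau|\le\delta$, we obtain $\mathcal E\ge c\tau^3-\delta$.

**Proof of part 2.** Let $(s,u)\in(\mathbb R/\mathbb Z)^2$, embedded as two unit circles, with the uniform measure. Choose smooth functions $\psi_1,\dots,\psi_6\ge0$ of integral one, supported on disjoint closed arcs. For independent $a,b$ uniform on $[0,1]^3$, set
$$g_a=\epsilon\partial_s+\epsilon\sum_{j=1}^3a_j\psi_j(s)\partial_u,\qquad h_b=\epsilon\sum_{j=1}^3b_j\psi_{j+3}(s)\partial_u.$$
This is a cell for a small absolute $\epsilon$. Its flow satisfies
$$u_T=u_0+\sum_{j=1}^3(m_ja_j+m_{j+3}b_j)\pmod1,\qquad m_j=\int_{s_0}^{s_0+\epsilon T}\psi_j.$$

Suppose $T\ge1/\epsilon$. At least one of the first three arcs contains neither endpoint of integration, so its $m_j$ is a positive integer. Hence $u_T$ is uniform given $(b,x,T)$. By symmetry, it is also uniform given $(a,x,T)$.

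Lemma 2 applies with $y^\circ=x_T$, $\beta=0$ and $\Delta=1/2$. It gives $\mathcal E\ge1/4$. Undoing the rescaling proves both parts. ∎

### A.2. Proof of Theorem 2

We need three lemmas, on optimization, sampling and stability.

**Lemma 3.** *The output $\hat f$ of Algorithm 1 belongs to $\mathcal C$ and satisfies*
$$Q(\hat f)\le Q(f')+\frac{128B^2}{n+2}\qquad\text{for all }f'\in\mathcal G+\mathcal H.$$

*Proof.* Let $f=\bar g+\bar h$ be the current iterate, $g,h$ the learners' answers, and $f_+$ the next iterate. By (4),
$$Q(f_+)-Q(f)\le\alpha\langle\nabla Q(f),g-\bar g\rangle_J+4\alpha^2\|g-\bar g\|_J^2+\alpha\langle\nabla Q(f),h-\bar h\rangle_J+4\alpha^2\|h-\bar h\|_J^2.$$
The first two terms equal $4\alpha^2(\|g-\bar g-\rho\|_J^2-\|\rho\|_J^2)$, which $g$ minimizes over $\mathcal G$. The same applies to $h$. We may therefore replace $g,h$ by the components $g',h'$ of $f'$.

Any two members of one class differ by at most $2B$. Using this and convexity of $Q$,
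$$Q(f_+)-Q(f')\le(1-\alpha)\big(Q(f)-Q(f')\big)+32B^2\alpha^2.$$
The first step has $\alpha=1$. Induction then gives the bound $128B^2/(j+2)$ after $j\ge1$ steps. ∎

The next lemma uses the sampling argument of [18]. Related scalar estimates appear in [19].

**Lemma 4.** *Let $\mathcal U$ be a set of at most $e^d$ functions of one sample, with values in the unit ball of $\mathbb R^K$. For every $\gamma>0$,*
$$\mathbb E\sup_{U\in\operatorname{conv}\mathcal U}\Big(\mathbb E|U|^2-(1+\gamma)\mathbb E_m|U|^2\Big)\le C_\gamma\frac{d\log^2(2m)}m.$$

*Proof.* If $0\le X\le1$ and $\kappa>0$, then
$$\mathbb Ee^{-\kappa X}\le1-(1-e^{-\kappa})\mathbb EX\le\exp\Big(-\frac{\kappa}{1+\kappa}\mathbb EX\Big).$$
By independence and Jensen's inequality, any family of at most $e^\ell$ such variables satisfies
$$\mathbb E\max_X\big(\mathbb EX-(1+\kappa)\mathbb E_mX\big)\le(1+1/\kappa)\,\ell/m.\tag{8}$$

Fix $\kappa<1/4$ and $t\in[m^{-1/2},1]$. Let $j=\lceil8\log(2m)/(\kappa t)^2\rceil$. Given $U\in\operatorname{conv}\mathcal U$, let $\tilde U$ be the average of $j$ independent members of $\mathcal U$, drawn according to the weights of $U$.

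At each sample point, the mean of $|\tilde U-U|$ is at most $j^{-1/2}\le\kappa t/2$. By the bounded differences inequality, $|\tilde U-U|>\kappa t$ has probability at most $e^{-j\kappa^2t^2/8}\le1/m$.

There are at most $e^{jd}$ possible functions $\tilde U$. Apply (8) to the indicators of $\{|\tilde U|>(1-\kappa)t\}$, and average over $\tilde U$. With $\mathbb P_m$ denoting empirical probability, this gives
$$\mathbb E\sup_U\Big[\mathbb P(|U|>t)-(1+\kappa)\mathbb P_m\big(|U|>(1-2\kappa)t\big)\Big]\le C_\kappa\frac{d\log(2m)}{mt^2}.$$
Multiply by $2t$ and integrate over $[m^{-1/2},1]$. Smaller $t$ contribute at most $1/m$. The lemma follows on choosing $\kappa$ with $(1+\kappa)/(1-2\kappa)^2\le1+\gamma$. ∎

**Lemma 5.** *Let $f\in\mathcal C$ and $e_t=x_t-\Phi_f^t(x)$. In both regimes,*
$$L\big(\mathbb E[\varphi(T)|e_T|^2]\big)^{1/2}\le q\|f-F\|_\varphi,\qquad \big(\mathbb E|e_T|^2\big)^{1/2}\le C\|f-F\|_\varphi.$$

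*Proof.* Since $\langle Ae,e\rangle\le0$, Grönwall's inequality gives
$$|e_t|\le\int_0^te^{L(t-s)}|(f-F)(x_s)|\,ds.\tag{9}$$

In Regime I, every $x_s$ has law $\mu$. By Minkowski's inequality, for $t\le\tau$,
$$L(\mathbb E|e_t|^2)^{1/2}\le(e^{L\tau}-1)\|f-F\|_{L^2(\mu)}.$$
This implies both claims.

In Regime II, $\sqrt{\varphi(t)}\le e^{-4L(t-s)}\sqrt{\varphi(s)}$ for $s\le t$. Thus
$$\sqrt{\varphi(t)}\,|e_t|\le\int_0^te^{-3L(t-s)}\sqrt{\varphi(s)}\,|(f-F)(x_s)|\,ds.$$
Young's convolution inequality gives the first claim with $q=1/3$. For the second, square (9) and integrate:
$$\int_0^\tau|e_t|^2dt\le C\int_0^\tau(\tau-s)|(f-F)(x_s)|^2ds\le C\int_0^\tau\varphi(s)|(f-F)(x_s)|^2ds.\qquad∎$$

**Proof of Theorem 2.** Condition on the earlier batches. Put
$$\eta=\|F^k-F\|_\varphi,\qquad e_t=x_t-\hat x_t,\qquad v_t=\dot e_t-Ae_t=F(x_t)-F^k(\hat x_t).$$
For $f\in\mathcal C$, define
$$U_f=\sqrt{\varphi(T)}\,\big(f(\hat x_T)-F(x_T)\big),$$
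and let $\|U_f\|$ be its $L^2$ norm over a fresh sample. Since $f$ is $L$-Lipschitz, Lemma 5 gives
$$\big|\,\|U_f\|-\|f-F\|_\varphi\big|\le q\eta.\tag{10}$$

Because $w(\hat x_T)-v_T=f(\hat x_T)-F(x_T)$, expanding (3) gives the identity
$$Q_k(f)=\mathbb E_m|U_f|^2-\mathbb E_m|U_{F^k}|^2+2\mathbb E_mZ_f,\tag{11}$$
where
$$Z_f=\langle e_T+\xi,\Gamma w\rangle+\langle v_T,W(T)\rangle.$$

*Step 1: the mean of $Z_f$.* Up to time $\tau+1$, all trajectories stay in the ball of radius $M+B(\tau+1)$ and have speed at most $C$. Hence $W$ is $(C/\delta)$-Lipschitz, and $|\Gamma w|\le C/\delta$.

Let $\bar W(t)=n\int_t^{t+1/n}W$. Then
$$|\bar W-W|\le\frac{C}{n\delta},\qquad \Gamma w=\bar W'(T)+A^\top W(T).$$
For fixed $x$, integration by parts gives
$$\mathbb E[Z_f\mid x]=\frac1\delta\Big[\langle e_t,\bar W(t)\rangle\Big]_{\tau-\delta}^{\tau}+\frac1\delta\int_{\tau-\delta}^\tau\langle\dot e_t,W(t)-\bar W(t)\rangle\,dt.$$
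At the upper endpoint, $\bar W=0$. At the lower endpoint, $W=0$ in Regime I and $e=0$ in Regime II. Therefore
$$|\mathbb EZ_f|\le C/(n\delta^2).\tag{12}$$

*Step 2: the fluctuations of $Z_f$.* The map $f\mapsto Z_f$ is affine. So the supremum of $|\mathbb E_mZ_f|$ over $\mathcal C$ equals its supremum over $\mathcal G+\mathcal H$.

Replacing $f$ by its approximant from Assumption 1(3) changes $Z_f$ by at most $C(1+|\xi|)/(n\sqrt K)$. This bound has mean at most $C(1+\sigma)/n$. It remains to control $e^d$ functions.

Write $Z_f=Z_f'+\langle\xi,\Gamma w\rangle$ and $\zeta=\sqrt{d/m}$. We have
$$|Z_f'|\le C|e_T|/\delta+C|U_{F^k}|.$$
Thus $|Z_f'|\le C/\delta$. Lemma 5 and (10) also give $\mathbb E|Z_f'|^2\le C\eta^2/\delta^2$. Bernstein's maximal inequality [20] bounds the expected maximum of $|\mathbb E_mZ_f'-\mathbb EZ_f'|$ by $C(\eta\zeta+\zeta^2)/\delta$.

Given the initial states and lags, $\mathbb E_m\langle\xi,\Gamma w\rangle$ is a centred Gaussian with variance at most $C\sigma^2/(m\delta^2)$. Its expected maximal absolute value is at most $C\sigma\zeta/\delta$. Together with (12), these bounds yield
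$$\mathbb E\sup_{f\in\mathcal C}|\mathbb E_mZ_f|\le C\Big(\frac{\eta\zeta}\delta+\frac{\zeta^2}{\delta^2}+\frac{\sigma\zeta}\delta\Big).\tag{13}$$

*Step 3: contraction.* By Lemma 3 and (11), every fixed $f'\in\mathcal G+\mathcal H$ satisfies
$$\mathbb E_m|U_{F^{k+1}}|^2\le\mathbb E_m|U_{f'}|^2+C/n+4\sup_{f\in\mathcal C}|\mathbb E_mZ_f|.$$

Set $\gamma=(\theta-2q)/2$. Apply Lemma 4 to $U_f/(2B)$, with $f$ ranging over the approximating set. Every member of $\mathcal C$ is within $n^{-2}$ of the convex hull of that set, so the lemma extends to $\mathcal C$ at an extra cost $C/n^2$. Now use (10) and (13), take the infimum over $f'$, and use
$$C\eta\zeta/\delta\le\gamma^2\eta^2+C'\zeta^2/\delta^2.$$
This gives
$$\mathbb E\big[\|U_{F^{k+1}}\|^2\mid F^k\big]\le(1+\gamma)(\epsilon_F+q\eta)^2+\gamma^2\eta^2+Cr_m^2.$$

Let $\eta_k=(\mathbb E\|F^k-F\|_\varphi^2)^{1/2}$. Taking full expectations, and applying (10) and Minkowski's inequality,
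$$\eta_{k+1}\le(1+\gamma)(\epsilon_F+q\eta_k)+\gamma\eta_k+q\eta_k+Cr_m\le\theta\eta_k+(1+\theta)\epsilon_F+Cr_m.$$
Since $\eta_0\le2B$, iteration proves (5). The forecast bound is the second claim of Lemma 5. ∎

### A.3. Proof of Proposition 1

**Part 1.** Split the data into two batches of size $m=\lfloor n/2\rfloor$. Put
$$\bar F(x)=\frac{x_\tau-x}\tau=\frac1\tau\int_0^\tau F(x_t)\,dt,\qquad r=\Big(\frac{d\log^2n}n+\sigma\sqrt{\frac dn}\Big)^{1/2}.$$

Suppose we have a path $\hat x_t$, starting at $x$ with speed at most $B$, chosen independently of the current batch. Define
$$\mathcal If(x)=\frac1n\sum_{l=1}^nf(\hat x_{l\tau/n}),\qquad Q(f)=\mathbb E_m\Big|\mathcal If(x)-\frac{y-x}\tau\Big|^2.$$
By Jensen's inequality, $Q$ satisfies (4) on its $mn$ inputs. Let $\hat f$ be the output of Algorithm 1.

With $U_f=\mathcal If(x)-(x_T-x)/\tau$, we have $|U_f|\le2B$ and
$$Q(f)=\mathbb E_m|U_f|^2-\frac2\tau\mathbb E_m\langle\xi,U_f\rangle+\text{const}.$$
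Lemmas 3 and 4, together with the Gaussian bound of Step 2 above, give $\mathbb E\|U_{\hat f}\|^2\le2\|U_F\|^2+Cr^2$.

The quadrature error for $F$ along the true trajectory is at most $BL\tau/n$, and $|x_T-x_\tau|\le B\delta$. Therefore
$$\big(\mathbb E\|\mathcal I\hat f-\bar F\|_{L^2(\mu)}^2\big)^{1/2}\le2L\max_{t\le\tau}\|x_t-\hat x_t\|_{L^2(\mu)}+C(\delta+r).\tag{14}$$

On the first batch, take $\hat x_t=x$. By (14), the output $f_1$ is within $2BL\tau+C(\delta+r)$ of $\bar F$ in root mean square.

On the second batch, take $\hat x_t=x+tf_1(x)$. Since $|x_t-x-t\bar F(x)|\le BL\tau^2$, the maximum in (14) has root mean square at most $3BL\tau^2+C(\delta+r)$. If $f_2$ is the output, the forecast $x+\tau\mathcal If_2(x)$ has error at most $6BL^2\tau^3+C(\delta+r)$.

**Part 2.** Put $V_f=\Phi_f^T(x)-x_T$, so that $|V_f|\le2B\tau$. Comparing the minimizer $\hat f$ of (1) with $F$ gives $\mathbb E_n|V_{\hat f}|^2\le2\mathbb E_n\langle\xi,V_{\hat f}\rangle$. Hence
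$$\mathbb E_n|V_{\hat f}|^2\le\max_fY_f,\qquad Y_f=4\mathbb E_n\langle\xi,V_f\rangle-\mathbb E_n|V_f|^2.$$

For $\sigma>0$, a Gaussian integral gives $\mathbb E\exp(nY_f/(8\sigma^2))=1$. Thus $\mathbb E\max_fY_f\le8\sigma^2d/n$, and this also holds when $\sigma=0$. Applying (8) to $|V_f|^2/(2B\tau)^2$ with $\kappa=1$ yields
$$\mathcal E^2\le(16\sigma^2+8B^2\tau^2)\,d/n.\qquad∎$$

### A.4. Proof of Theorem 3

Rescale so that $B=L=1$. On $(\mathbb R/2\pi\mathbb Z)^2$, embedded as two unit circles, consider
$$g_a=\epsilon\partial_s+\frac{\epsilon a}{j}\cos(js)\,\partial_u,\qquad a=\pm1,$$
where $j\ge1$ is an integer. With $h=0$ and the uniform measure, this is a cell for a small absolute $\epsilon$, uniformly in $j$.

The two fields have squared $L^2$ distance $2\epsilon^2/j^2$. Their trajectories from a common point stay within $4/j^2$ of each other, because
$$u_t-u_0=a(\sin js_t-\sin js_0)/j^2.$$

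Join copies with labels $0,\dots,d$ as in Appendix A.1. Give each of the labels $1,\dots,d$ mass $p\le1/d$ and a free sign. Give label $0$ the remaining mass and a fixed sign. Then $|\mathcal G|=2^d$ and $\mathcal H=\{0\}$.

Suppose that changing one sign changes the law of the data by at most $3/4$ in total variation. Summing the two-point bounds over the labels, as in Assouad's lemma [21], shows that the minimax squared error is at least $c\,dp/j^2$. We make two choices.

- Take $p=1/n$ and $j=1$. The total variation distance is at most $1-(1-1/n)^n\le3/4$. This gives the lower bound $cd/n$.
- For $\sigma>0$, take $p=1/d$ and $j=\lceil(8n/(d\sigma^2))^{1/4}\rceil$. The relative entropy is at most $8n/(d\sigma^2j^4)\le1$. By Pinsker's inequality, the total variation distance is below $3/4$. This gives the lower bound $c\min\{1,\sigma\sqrt{d/n}\}$.

Taking the choice with the larger bound proves the theorem. ∎
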